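# Nested Subgraphs for Uniform Connectivity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of finding small $k$-connected spanning subgraphs of an undirected graph when $k$ is not known in advance. The output is a chain $H_1\subseteq H_2\subseteq\cdots$ in which $H_k$ is $k$-connected. Each $H_k$ is compared with an optimal solution for that value of $k$ alone. We prove the following.

1. For unweighted edge connectivity in multigraphs, a polynomial-time algorithm finds one chain with ratio $12/11+6/\sqrt k$ for every $k$. For unweighted vertex connectivity the ratio is $12/11+18/\sqrt k$. For large $k$ these improve on the ratios 1.61 and 2 of the known algorithms that produce chains.
2. For either kind of connectivity, $12/11\approx1.091$ cannot be replaced by a constant below $18/17\approx1.059$, even with randomization and unlimited time.
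3. For edge connectivity in multigraphs with nonnegative weights, the best ratio that a random chain can guarantee in expectation, given unlimited time, is exactly $\mathrm e=2.718\ldots$

## 1 Introduction

Khuller and Raghavachari [11] gave the first algorithm for the smallest $k$-edge-connected spanning subgraph whose ratio stays bounded away from 2 for all $k$. Their algorithm has a property that the later, more accurate ones lack: it uses $k$ only to decide when to stop. A single run therefore yields good solutions for all $k$, each contained in the next.

In this paper we ask how much this property has to cost. Let $G$ have edge connectivity $\Lambda$. A *chain* is a sequence $H_1\subseteq\cdots\subseteq H_\Lambda$ of spanning subgraphs in which $H_k$ is $k$-edge-connected. Its *ratio at $k$* is $|H_k|/\mathrm{OPT}_k$, where $\mathrm{OPT}_k$ is the size of a smallest $k$-edge-connected spanning subgraph of $G$. The vertex-connected and weighted versions are defined in the same way.

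The question arises whenever a network is built in stages. The required fault tolerance grows over time, and links that have been built cannot be returned. One would like an order of construction that is nearly optimal wherever it is stopped. Even the existence of such an order is in doubt, since a cheap solution for one requirement may be of little use for a higher one.

### 1.1 Our results

**Unweighted connectivity.** The chain of [11] has ratio at most 1.85. Its analysis was refined by Fernandes [5] and by Gabow [6], who obtained $1+\mathrm e^{-1/2}<1.61$ (with a small change to the algorithm for odd $k$). For vertex connectivity, the sparse certificates of [2, 16] form a chain with ratio 2. We know of no better bounds for chains.

Much better ratios are known when $k$ is given. Cheriyan and Thurimella [3] obtained $1+1/k$ for vertex connectivity, and Gabow, Goemans, Tardos and Williamson [7] obtained $1+2/k$ for edge connectivity. Their solutions for different $k$ need not be nested. Nested solutions have been studied for the augmentation problem in which any new edge may be added. For edge connectivity they then cost nothing extra; see Cheng and Jordán [1].

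We show that for spanning subgraphs nesting has a price, and that for large $k$ its worst-case value lies between 5.8 and 9.1 percent. Our chain has ratio $12/11+6/\sqrt k$ (Theorem 3.7), which is below 1.6 for $k\ge140$. For smaller $k$ we claim no improvement. However, the guarantee of the chain of [11] can be kept for all $k$, up to an arbitrarily small loss, without changing the limit $12/11$ (Theorem 3.8). The same limit is attained for vertex connectivity (Theorem 3.9). The lower bound $18/17$ holds for both problems (Theorem 3.10).

The main step is to show that the linear relaxation has nested solutions within $12/11$ of optimal for every $k$. We put a price on connectivity and average the optimal solutions over a sliding window of prices. A solution that leaves the window is taken apart into spanning trees, and so keeps half of its connectivity value. The average is a fractional form of the randomized doubling used for incremental problems [4, 13]. Giving credit for edges bought earlier is in the spirit of [5, 6], and the rounding extends the extreme point argument of [7] to many nested solutions at once.

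**Weighted connectivity.** The standard reduction to online bidding, as in Chrobak, Kenyon, Noga and Young [4], gives a random chain of expected ratio $\mathrm e$. We show that edge connectivity can simulate online bidding, so that this constant is optimal (Theorem 4.1). Thus unit weights are essential to the results above.

## 2 Preliminaries

The input $G=(V,E)$ is a connected loopless multigraph on $n\ge2$ vertices, with parallel edges listed individually. We identify a spanning subgraph with its edge set and with its incidence vector. Throughout, $\rho=12/11$ and $a^+=\max\{a,0\}$.

For $x\in\mathbb R_+^E$, let $|x|=\sum_e x_e$, and let $\lambda(x)$ be the value of a minimum cut under capacities $x$. The function $\lambda$ is monotone, homogeneous and superadditive. Summing over the vertices gives $|x|\ge n\lambda(x)/2$. For $1\le k\le\Lambda$ put
$$\mathrm{LP}_k=\min\{|x| : x\in[0,1]^E,\ \lambda(x)\ge k\}.$$
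Then $kn/2\le \mathrm{LP}_k\le \mathrm{OPT}_k$. Scaling gives $\mathrm{LP}_j\le (j/k)\mathrm{LP}_k$ for $j\le k$, and hence
$$\mathrm{LP}_j\le \mathrm{LP}_k-(k-j)n/2. \tag{1}$$
A *fractional chain* is a sequence $y^1\le\cdots\le y^\Lambda$ in $[0,1]^E$ with $\lambda(y^k)\ge k$ for all $k$.

We use four known facts.

* **(F1)** [11, Lemma 3.1; 16] Let $S$ be a $(k-1)$-edge-connected spanning subgraph of a $k$-edge-connected multigraph $G'$. Adding a maximal spanning forest of $G'-S$ makes $S$ $k$-edge-connected.
* **(F2)** [17, 18] A $2t$-edge-connected multigraph contains $t$ edge-disjoint spanning trees.
* **(F3)** [10, 12] If $\lambda(x)>0$, the incidence vectors of the minimum cuts of $x$, restricted to the support of $x$, span a space of dimension at most $2n-3$.
* **(F4)** [3, 14] Let $S$ be a spanning subgraph of minimum degree at least $k$ in a simple $k$-vertex-connected graph. Every inclusion-minimal edge set whose addition makes $S$ $k$-vertex-connected is a forest.

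## 3 Unweighted Case

### 3.1 The algorithm

The algorithm first computes $\mathrm{LP}_1,\dots,\mathrm{LP}_\Lambda$. It then solves one linear program to find a fractional chain $(y^k)$ that minimizes $\max_k |y^k|/\mathrm{LP}_k$. Finally it applies the following procedure, which accepts any rational fractional chain.

**Procedure ROUND.** Let $I=\{e: y^1_e=1\}$, $J=\lfloor\sqrt\Lambda\rfloor$ and $G_{J+1}=E$.

1. For $j=J,J-1,\dots,1$, find a vertex $(z^1,\dots,z^j)$ of the polytope $P_j$ defined by
$$I\le z^1\le\cdots\le z^j\le G_{j+1},\qquad \lambda(z^i)\ge i^2,\quad |z^i|\le|y^{i^2}|\quad(1\le i\le j).$$
Let $G_j$ be the support of $z^j$.
2. For each $j$ set $H_{j^2}=G_j$. For $j^2<k<(j+1)^2$ with $k\le\Lambda$, obtain $H_k$ by adding to $H_{k-1}$ a maximal spanning forest of $G_{j+1}-H_{k-1}$.

The first step works downward so that only $j$ connectivity requirements remain when $G_j$ is chosen. This makes the rounding loss at $k$ independent of $\Lambda$.

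### 3.2 Proof of correctness

**Lemma 3.1** *ROUND is well defined and outputs a chain with $I\subseteq H_1$.*

*Proof:* The polytope $P_J$ contains $(y^1,y^4,\dots,y^{J^2})$. If $(z^1,\dots,z^j)$ is the chosen vertex of $P_j$, then $(z^1,\dots,z^{j-1})\in P_{j-1}$. So every $P_j$ is nonempty.

By construction $I\subseteq G_j\subseteq G_{j+1}$, and $G_j$ is $j^2$-edge-connected for $j\le J$. In step 2 the graph $G_{j+1}$ is $k$-edge-connected, so $H_k$ is $k$-edge-connected by (F1). Since $H_k\subseteq G_{j+1}$, the sequence is nested. ∎

**Lemma 3.2** *Let $j=\lfloor\sqrt k\rfloor$. The output of ROUND satisfies*
$$|H_k|\le |y^{j^2}|+2jn+(k-j^2)n\le |y^k|+4n\sqrt k .$$

*Proof:* Let $z=(z^1,\dots,z^j)$ be the chosen vertex of $P_j$, and let $F=\{e:0<z^j_e<1\}$. We claim that $|F|\le j(2n-2)$.

For each $i\le j$, consider the following equations in $\delta\in\mathbb R^F$:
$$\sum_{e\in F}\delta_e z^i_e=0,\qquad \sum_{e\in F\cap C}\delta_ez^i_e=0\quad\text{for every minimum cut $C$ of }z^i .$$
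By (F3) they have rank at most $2n-2$. If the claim fails, some $\delta\ne0$ satisfies them for all $i$.

Multiply $z^i_e$ by $1+\varepsilon\delta_e$, for every $i$ and every $e\in F$. This changes neither $|z^i|$ nor the value of any minimum cut of $z^i$. For small $\varepsilon$ of either sign, the other cuts remain large enough and the vectors remain ordered. They also remain between $I$ and $G_{j+1}$, because $F\subseteq G_{j+1}-I$ and $z^j_e<1$ on $F$. As $z^j_e>0$ on $F$, the point $z$ is the midpoint of two distinct points of $P_j$, a contradiction.

Thus $|G_j|\le|z^j|+|F|\le|y^{j^2}|+2jn$. Step 2 adds $k-j^2\le2j$ forests. ∎

### 3.3 Performance analysis

It remains to show that a good fractional chain exists. The first lemma turns an arbitrary sequence of subgraphs into a nested one. Edges that the sequence abandons are stored in forests, and each forest is worth one unit of connectivity from then on.

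**Lemma 3.3** *Let $X_0=\emptyset$ and $X_1,\dots,X_r\subseteq E$. Suppose that $X_{i-1}-X_i$ is the union of $a_i$ forests, possibly empty, and at most $g_i$ leftover edges. Then there are $Y_1\subseteq\cdots\subseteq Y_r\subseteq E$ with*
$$|Y_i|\le|X_i|+\sum_{j\le i}\big((n-1)a_j+g_j\big),\qquad \lambda(Y_i)\ge\min\Big\{\Lambda,\ \lambda(X_i)+\sum_{j\le i}a_j\Big\}.$$

*Proof:* After step $i$ we hold a list of $\sum_{j\le i}a_j$ forests that are disjoint from each other and from $X_i$. Step $i$ has three parts.

* Delete the edges of $X_i$ from the old forests.
* Append the $a_i$ new forests, which we may take to be pairwise disjoint. They lie in $X_{i-1}-X_i$, so they avoid both the old forests and $X_i$.
* As long as some edge outside $X_i$ and outside all the forests can be added to a forest without closing a cycle, add it.

Let $Y_i$ be the union of $X_i$, the forests, and the leftover edges of steps $1,\dots,i$. The size bound is immediate. An edge that leaves a forest lies in $X_i$, and an edge of $X_{i-1}-X_i$ enters a forest or is a leftover edge. Hence $Y_{i-1}\subseteq Y_i$.

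Consider a cut of $G$. If all its edges are in $Y_i$, then $Y_i$ has at least $\Lambda$ edges in it. Otherwise it contains an edge $uv\notin Y_i$. This edge could not be added to any forest, so every forest contains a path from $u$ to $v$ and therefore meets the cut. The set $X_i$ supplies at least $\lambda(X_i)$ further edges. ∎

**Lemma 3.4** *Let $x^0=0$. For $1\le i\le r$, let $x^i\in[0,1]^E$, $d^i\in\mathbb R_+^E$ and $f_i\ge0$, and suppose that $x^{i-1}\le x^i+d^i$. Then there are $y^1\le\cdots\le y^r$ in $[0,1]^E$ with*
$$|y^i|\le|x^i|+\sum_{j\le i}\big(|d^j|+nf_j\big),\qquad \lambda(y^i)\ge\min\Big\{\Lambda,\ \lambda(x^i)+\sum_{j\le i}\big(\tfrac12\lambda(d^j)+f_j\big)\Big\}.$$

*Proof:* Replace each edge by $M$ numbered copies. The new graph has edge connectivity $M\Lambda$. Let $X_i$ consist of the first $\lceil Mx^i_e\rceil$ copies of each edge $e$.

The set $X_{i-1}-X_i$ has at most $\lceil Md^i_e\rceil$ copies of $e$. We may therefore regard it as a subgraph of an auxiliary multigraph $D_i$ with exactly that many copies. By (F2), $D_i$ contains $t_i=\lfloor M\lambda(d^i)/2\rfloor$ edge-disjoint spanning trees. So Lemma 3.3 applies with
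$$a_i=t_i+\lfloor Mf_i\rfloor,\qquad g_i=|D_i|-(n-1)t_i,$$
where the additional $\lfloor Mf_i\rfloor$ forests are empty.

Let $y^i_e$ be the fraction of the copies of $e$ that lie in $Y_i$. These vectors are ordered and satisfy the stated bounds up to an error of $O(r|E|/M)$. Take a limit point as $M\to\infty$. ∎

We now choose the vectors $x^i$. For a price $p\ge0$ let
$$b(p)=\max\{p\lambda(x)-|x| : x\in[0,1]^E\}.$$
Substituting an optimal solution of $\mathrm{LP}_k$ gives
$$\mathrm{LP}_k\ge pk-b(p). \tag{2}$$

The value $b(p)$ is the maximum of $pt-|x|$ over the polytope $\{(x,t):x\in[0,1]^E,\ 0\le t\le\lambda(x)\}$. So $b$ is convex and has finitely many linear pieces. It vanishes for $p\le n/2$. Hence
$$b(p)=\sum_j c_j(p-\tau_j)^+,\qquad c_j>0,\quad \tau_j\ge n/2 .$$
On each piece fix one vector $x_p$ that is optimal throughout the piece, taking $x_p=0$ on the first. Comparing coefficients in $b(p)=p\lambda(x_p)-|x_p|$ gives, away from the breakpoints,
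$$\lambda(x_p)=\sum_{\tau_j<p}c_j,\qquad |x_p|=\sum_{\tau_j<p}c_j\tau_j. \tag{3}$$

Let $q=\mathrm e^{1/3}$ and $d\mu=3\,dp/p$, so that every window $[\theta/q,\theta]$ has measure 1. For $n/2\le\theta\le n$ define
$$B(\theta)=\int_0^\theta|x_p|\,d\mu,\qquad K(\theta)=\int_{\theta/q}^{\theta}\lambda(x_p)\,d\mu+\frac12\int_0^{\theta/q}\lambda(x_p)\,d\mu .$$
These will be the size and the connectivity that we have acquired when the window reaches $\theta$.

**Lemma 3.5** *For $n/2\le\theta\le n$ we have $B(\theta)+\rho\, b(\theta/\rho)\le\theta K(\theta)$.*

*Proof:* By (3), both sides are sums over $j$, and we compare them term by term. Terms with $\tau_j\ge\theta$ vanish. For any other term put $r=\theta/\tau_j\in(1,2]$ and $h=3\ln r$. After division by $c_j\tau_j$, the required inequality is
$$h+(r-\rho)^+\le\begin{cases} rh&\text{if }h\le1,\\ r(1+h)/2&\text{if }h\ge1.\end{cases}$$
If $r\le\rho$, then $h<1$ and the inequality is clear. If $r>\rho$, the two cases rearrange to
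$$u(r):=(r-1)(1-3\ln r)\le\tfrac1{11},\qquad v(r):=(1-r/2)(3\ln r-1)\le\tfrac1{11}.$$
The derivatives $u'(r)=3/r-2-3\ln r$ and $v'(r)=3/r-1-\frac32\ln r$ are decreasing, so both functions are concave.

* We have $u'(1.18)>0>u'(1.19)>-0.001$ and $u(1.19)<0.09085$. Hence $\max u<0.09086$.
* We have $0.008>v'(1.68)>0>v'(1.69)$ and $v(1.68)<0.08903$. Hence $\max v<0.08911$.

Both maxima are below $1/11=0.090909\ldots$ ∎

**Theorem 3.6** *Every connected multigraph has a fractional chain with $|y^k|\le\frac{12}{11}\mathrm{LP}_k$ for all $k\le\Lambda$.*

*Proof:* The function $K$ is continuous and $K(n/2)=0$. For $0\le k\le\Lambda$, let $\theta_k$ be the least $\theta\in[n/2,n]$ with $K(\theta)=k$ if $k\le K(n)$, and let $\theta_k=n$ otherwise. Put $s_k=k-K(\theta_k)=(k-K(n))^+$. Both $\theta_k$ and $s_k$ are nondecreasing in $k$, and $s_k>0$ only if $\theta_k=n$. Define
$$x^k=\int_{\theta_k/q}^{\theta_k}x_p\,d\mu,\qquad d^k=\int_{\theta_{k-1}/q}^{\theta_k/q}x_p\,d\mu,\qquad f_k=s_k-s_{k-1}.$$

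Each $x^k$ is an average of points of $[0,1]^E$, and $x^0=0$. The vector $x^k+d^k$ is the integral of $x_p$ over $[\theta_{k-1}/q,\theta_k]$, so it is at least $x^{k-1}$. Thus Lemma 3.4 applies. By superadditivity of $\lambda$, its vectors satisfy
$$\lambda(y^k)\ge\min\{\Lambda,\ K(\theta_k)+s_k\}=k .$$
By Lemma 3.5, and by (2) with $p=\theta_k/\rho$,
$$|y^k|\le B(\theta_k)+ns_k\le\theta_k\big(K(\theta_k)+s_k\big)-\rho\, b(\theta_k/\rho)=\rho\big(pk-b(p)\big)\le\rho\,\mathrm{LP}_k .\qquad∎$$

**Theorem 3.7** *The algorithm outputs a chain such that, for every $k\le\Lambda$,*
$$|H_k|\le\tfrac{12}{11}\mathrm{LP}_k+3n\sqrt k\le\Big(\tfrac{12}{11}+\tfrac6{\sqrt k}\Big)\mathrm{OPT}_k .$$

*Proof:* Let $j=\lfloor\sqrt k\rfloor$. By Theorem 3.6, the fractional chain found by the algorithm has $|y^{j^2}|\le\rho\,\mathrm{LP}_{j^2}$. Lemma 3.2 and (1) now give
$$|H_k|\le\rho\,\mathrm{LP}_k+2jn+(1-\rho/2)(k-j^2)n\le\rho\,\mathrm{LP}_k+\tfrac{32}{11}jn .$$
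The second inequality of the theorem follows from $kn/2\le\mathrm{LP}_k\le\mathrm{OPT}_k$. ∎

**Remark:** The algorithm also competes with the best chain of the particular input. Given budgets $B_k$ that some chain meets, linear programming finds a fractional chain that meets them. ROUND then returns a chain with $|H_k|\le B_k+4n\sqrt k$.

### 3.4 Running time

The algorithm solves $O(\Lambda)$ linear programs with $O(\Lambda|E|)$ variables each, and $\Lambda\le|E|$. Their cut constraints can be separated by minimum cut computations. The bounds $|y^{i^2}|$ are computed once and have polynomial encoding length. Each required vertex can therefore be found in polynomial time by the ellipsoid method [8].

### 3.5 Small values of $k$

Let $(R_k)$ be the chain of [11], where for odd $k$ the last forest is taken to be the depth-first forest of the next phase. It satisfies $|R_k|\le kn$. We can follow this chain at first and pass slowly to ours.

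**Theorem 3.8** *Fix a rational $\eta>0$. In polynomial time one can find a chain such that, for all $k\le\Lambda$,*
$$|H_k|\le\max\{|R_k|,\ \rho\,\mathrm{OPT}_k\}+4\eta\,\mathrm{OPT}_k\quad\text{and}\quad |H_k|\le\big(\rho+O(1/\sqrt k)\big)\mathrm{OPT}_k .$$
*The hidden constant depends only on $\eta$.*

*Proof:* Let $k_0=\lceil16/\eta^2\rceil$. If $\Lambda\le k_0$, output $(R_k)$. Otherwise let $(y^k)$ be the fractional chain of Section 3.1, and for $k\ge k_0$ put
$$\beta_k=\min\Big\{1,\ \eta\sum_{i=k_0}^{k-1}\frac1i\Big\},\qquad x^k=(1-\beta_k)R_k+\beta_ky^k .$$
Then $\lambda(x^k)\ge k$. Also $\beta_k=1$ from some index $k_1$ on, where $k_1$ depends only on $\eta$.

Let $\hat y^k=R_{k_0}$ for $k\le k_0$. For $k>k_0$ let $\hat y^k$ be the coordinatewise maximum of $x^{k_0},\dots,x^k$. This is a fractional chain. For $k_0\le j\le k$,
$$x^j\le x^k+(\beta_k-\beta_j)R_j\le x^k+\sum_{i=k_0}^{k-1}(\beta_{i+1}-\beta_i)R_i .$$
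Since $\beta_{i+1}-\beta_i\le\eta/i$, it follows that $|\hat y^k|\le|x^k|+\eta n\min\{k,k_1\}$.

Apply ROUND to $(\hat y^k)$. By Lemma 3.1 every member of the output contains $R_{k_0}$, so we may replace the first $k_0$ members by $R_1,\dots,R_{k_0}$. For $k>k_0$ the rounding loss is at most $4n\sqrt k\le\eta nk$. The two losses total at most $2\eta nk\le4\eta\,\mathrm{OPT}_k$, which proves the first bound.

For $k>k_1$ we have $x^k=y^k$, and the losses total $O(n\sqrt k)$. The values $k\le k_1$ are absorbed in the hidden constant. ∎

### 3.6 Vertex connectivity

Let $G$ be simple, with vertex connectivity $\kappa\le\Lambda$. Let $\mathrm{OPT}^v_k\ge\mathrm{OPT}_k$ be the size of a smallest $k$-vertex-connected spanning subgraph.

**Theorem 3.9** *In polynomial time one can find spanning subgraphs $H'_1\subseteq\cdots\subseteq H'_\kappa$ such that $H'_k$ is $k$-vertex-connected and $|H'_k|\le(\frac{12}{11}+\frac{18}{\sqrt k})\mathrm{OPT}^v_k$.*

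*Proof:* Take the chain of Theorem 3.7. For $1\le j\le\lceil\sqrt\kappa\rceil$ let $m_j=\min\{j^2,\kappa\}$. By deleting edges one at a time, find a minimal set $F_j$ such that $H_{m_j}\cup F_j$ is $m_j$-vertex-connected. By (F4), $F_j$ is a forest.

For $k\le\kappa$ put $j=\lceil\sqrt k\rceil$ and $H'_k=H_{m_j}\cup F_1\cup\cdots\cup F_j$. These graphs are nested, and $H'_k$ is $k$-vertex-connected. Since $0\le m_j-k\le2j$, (F1) gives $\mathrm{OPT}_{m_j}\le\mathrm{OPT}_k+2jn$. Using $j\le\sqrt{2k}$, we obtain
$$|H'_k|\le\rho(\mathrm{OPT}_k+2jn)+3jn+jn\le\rho\,\mathrm{OPT}_k+9n\sqrt k .$$
The theorem follows from $kn/2\le\mathrm{OPT}_k\le\mathrm{OPT}^v_k$. ∎

### 3.7 A lower bound

**Theorem 3.10** *For every $k$ there is a simple $2k$-vertex-connected graph in which every chain, for edge or for vertex connectivity, has ratio at least $18k/(17k+22)$ at $k$ or at $2k$. The same holds for the expected ratios of a random chain.*

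*Proof:* Let $N=2k^2+4k$. Take disjoint sets $V_1,V_2,V_3,V_4$ of sizes $N,2N,2N,2k$. The graph consists of

* a clique on $V_1$,
* all edges between $V_1$ and $V_2$,
* a $k$-regular bipartite graph between $V_2$ and $V_3$, and
* all edges between $V_3$ and $V_4$.

After fewer than $2k$ vertices are deleted, both complete bipartite graphs remain connected, and an edge of a perfect matching between $V_2$ and $V_3$ survives. So the graph is $2k$-vertex-connected.

There is a spanning subgraph of minimum degree $k$ with $\frac52Nk+2k^2$ edges. It consists of a $k$-regular graph on $V_1$, all edges between $V_2$ and $V_3$, and $k$ edges at each vertex of $V_4$.

There is also a spanning subgraph of minimum degree $2k$ with $6Nk$ edges. Take all edges between $V_2$ and $V_3$. Add $k$ edges from each vertex of $V_2$, spread evenly over $V_1$, and $k$ edges from each vertex of $V_3$, spread evenly over $V_4$. By (F4),
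$$\mathrm{OPT}^v_k+\mathrm{OPT}^v_{2k}\le\tfrac{17}2Nk+2k^2+2(5N+2k)=\big(\tfrac{17}2k+11\big)N .$$

Now consider any chain, and let $H_k$ have $a$ edges inside $V_1$. At least $Nk-a$ edges of $H_k$ meet $V_1$, and at least $2Nk$ other edges meet the independent set $V_3$. Hence $|H_k|\ge3Nk-a$.

In $H_{2k}$ the degrees of the vertices of $V_2\cup V_3$ sum to at least $8Nk$, and at most $2Nk$ edges lie inside this set. So at least $6Nk$ edges meet it. The $a$ edges inside $V_1$ are also present, and therefore $|H_{2k}|\ge6Nk+a$.

Thus $|H_k|+|H_{2k}|\ge9Nk$ for every chain, and hence also in expectation. Comparing this with the bound on the two optima proves the theorem. ∎

## 4 Weighted Case

In this section the edges have nonnegative weights $w$, and $\mathrm{OPT}_k$ is the least weight of a $k$-edge-connected spanning subgraph. A random chain has *ratio $\alpha$* if $\mathbb E\,w(H_k)\le\alpha\,\mathrm{OPT}_k$ for all $k\le\Lambda$. The upper bound below, and the summation that ends the lower bound, follow the analysis of online bidding in [4]. The new ingredient is the graph.

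**Theorem 4.1** *Every weighted multigraph has a random chain of ratio $\mathrm e$. For every $\alpha<\mathrm e$, some weighted multigraph has no random chain of ratio $\alpha$.*

*Proof:* Choose $\xi$ uniformly in $[0,1)$. For each integer $i$, let $S_i$ be a spanning subgraph of largest edge connectivity among those of weight at most $\mathrm e^{i+\xi}$. Put all edges of weight zero in every $H_k$; this suffices if $\mathrm{OPT}_k=0$. Otherwise let $i(k)$ be the least $i$ with $\mathrm e^{i+\xi}\ge\mathrm{OPT}_k$, and add to $H_k$ all $S_i$ with $i\le i(k)$. This gives a chain with $w(H_k)\le\frac{\mathrm e}{\mathrm e-1}\mathrm e^{i(k)+\xi}$. The mean of $\mathrm e^{i(k)+\xi}$ is $(\mathrm e-1)\mathrm{OPT}_k$, which proves the first statement.

For the second, fix integers $m,L\ge2$. Put $\gamma=\mathrm e^{1/m}$, $u_i=m^{L-i}$ for $1\le i\le L$, $u_{L+1}=0$ and $Q=2u_1$. Take a complete $m$-ary tree of depth $L$. Join each vertex of depth $i\ge1$

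* to its parent by $Q-u_i$ parallel edges of weight zero, and
* to the root by $u_i$ parallel *links of class $i$*, each of weight $\gamma^i/m^L$.

Class $i$ has $m^L$ links, of total weight $\gamma^i$. Let $k_i=Q-u_{i+1}$, so that $k_1<\cdots<k_L$.

We claim that the zero-weight edges and class $i$ together form a $k_i$-edge-connected graph. A cut that crosses two edges of the tree has at least $Q$ edges of weight zero. Any other cut separates the subtree of one vertex, say of depth $d$. If $d\le i$, it has $Q-u_d+m^{i-d}u_i=Q$ edges. If $d>i$, it has $Q-u_d\ge k_i$ edges. Hence $\mathrm{OPT}_{k_i}\le\gamma^i$.

Conversely, a $k_i$-edge-connected spanning subgraph has at least $u_i-u_{i+1}\ge(1-1/m)u_i$ links leaving each subtree rooted at depth $i$. There are $m^i$ such subtrees, and they are disjoint. So the subgraph contains at least $(1-1/m)m^L$ links of classes $i,\dots,L$.

Suppose that a random chain has ratio $\alpha$. For $1\le s,j\le L$, let $\nu(s,j)$ be the expected fraction of class $j$ that lies in $H_{k_s}-H_{k_{s-1}}$, where $H_{k_0}=\emptyset$. We have shown that $\sum_{s\le i\le j}\nu(s,j)\ge1-1/m$ for each $i\le L$. Summing over $i$ gives
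$$\sum_{s,j}\nu(s,j)\,(j-s+1)^+\ge(1-1/m)L .$$
The ratio gives $\sum_{s\le i}\sum_j\nu(s,j)\gamma^j\le\alpha\gamma^{\min\{i,L\}}$ for every $i\ge1$. Multiply by $\gamma^{-i}$ and sum over all $i\ge1$. Using $\mathrm e^z\ge \mathrm e\,z^+$, we get
$$\alpha\Big(L+\frac1{\gamma-1}\Big)\ \ge\ \sum_{s,j}\nu(s,j)\,\frac{\gamma^{j-s+1}}{\gamma-1}\ \ge\ \frac{\mathrm e\,(1-1/m)}{m(\gamma-1)}\,L .$$
Let $L\to\infty$ and then $m\to\infty$. Since $m(\gamma-1)\to1$, the resulting lower bound on $\alpha$ tends to $\mathrm e$. ∎

## 5 Conclusions

Several questions about chains remain open.

1. What is the exact limiting ratio in the unweighted case? We have placed it between $18/17$ and $12/11$.
2. Can a combinatorial algorithm approach these ratios, or improve on 1.61 for all $k$ at once?
3. For weighted graphs, what ratio can be guaranteed without randomization? Doubling [4] gives 4, and Theorem 4.1 rules out anything below $\mathrm e$.
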